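# Stairwell Geometry: When the Learning Rate Does Not Choose the Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overparametrized loss has many minimizers, and the learning rate can influence which one gradient descent finds. We determine when it does not. We call a neighborhood of a nondegenerate manifold of minima a *stairwell* when the gradient is tangent to the affine normal spaces of that manifold. We prove that gradient descent at a single stable learning rate has the same limits as the gradient flow if and only if the landscape is a stairwell. In that case every stable learning rate leads to the nearest minimizer. We then classify the stairwells of all real analytic losses on $\mathbb R^n$: they occur exactly when the loss is constant on the leaves of an isoparametric foliation and the manifold of minima is open in a leaf. In every other case, the learning rate moves the solution at first order from almost every initialization in the basin. This second alternative holds for overparametrized tanh, sigmoid, softplus, GELU and SiLU networks of any width and depth under the square loss.

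## 1 Introduction

Gradient descent (GD) drifts away from the gradient flow (GF), and this drift is a standard explanation for the regularizing effect of the learning rate [2, 6, 12, 15, 20]. To understand when the effect should be expected, Dherin and Rosca [5] studied *corridors*, the regions where GD and the GF have the same trajectories. They showed that a region is a corridor exactly when the Hessian $H$ and the gradient $g$ satisfy $Hg=0$ there, and asked how far such regions extend in neural networks.

Implicit regularization, however, concerns the point where training ends, and corridors do not decide this. The gradient norm is constant on a corridor, so a corridor contains no minimizer unless the loss is constant on it. Conversely, GD and the GF follow different paths in linear regression, yet every stable learning rate returns the minimizer nearest to the initialization [10]. This leaves the question behind [5] and [10]: for which losses is the learned solution independent of the learning rate?

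Our main contribution is to *answer this question at nondegenerate minima, by a characterization for smooth losses and a classification for analytic ones*. Theorem 3.3 shows that agreement between the limits of GD and the GF, at just one learning rate, forces a geometry that we call a **stairwell**. For analytic losses, Theorem 3.4 shows that the only alternative is a displacement of exact order $h$ from almost every initialization in the basin. Our main result, Theorem 4.2, shows that one stairwell, however small, constrains an analytic loss on all of parameter space. The loss must be a function of linear coordinates, norms of blocks, generalized singular values and Cartan–Münzner polynomials. Theorem 5.1 uses this to exclude stairwells from smooth multilayer perceptrons on every dataset.

Dependence on the learning rate has previously been derived from symmetries [12] or for particular models [15]. Yi and You [25] recently determined, for several architectures, the conservation laws of gradient steps that hold simultaneously for *all* losses on the network output. Our setting is one fixed loss, with no architecture or symmetry assumed. Whittle et al. [24] relate the curvature of GF basins to the failure of the GF to reach the nearest minimizer, without comparing learning rates. On the geometric side, we rely on the theory of isoparametric submanifolds [11, 16, 21, 22]. The new link to that theory is Lemma 4.1, which derives constant principal curvatures from the training dynamics.

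## 2 Stairwells

In this section we define stairwells, give examples, and characterize them by parallel transport. The loss $E$ is $C^\infty$ on an open subset of $\mathbb R^n$, with gradient $g$ and Hessian $H$. We call $E$ *analytic* when it is real analytic on all of $\mathbb R^n$. We write $G_h(\theta)=\theta-hg(\theta)$ for the GD step and $\varphi_t$ for the flow of $\dot\theta=-g(\theta)$.

A **floor** is a connected embedded submanifold $M$ of positive codimension on which $g=0$, such that $H(p)$ is positive definite on $N_p=(T_pM)^\perp$ for all $p\in M$. This is the Morse–Bott condition, which is locally equivalent to the Polyak–Łojasiewicz condition [19]. The Hessian $H(p)$ vanishes on $T_pM$ and preserves $N_p$. Near $p$, the floor coincides with the level set $\{E=E(p)\}$.

Every $\theta$ near $M$ is uniquely $p+v$ with $p\in M$ and $v\in N_p$ short. We put $\pi(\theta)=p$, the nearest minimizer, and $\rho(\theta)=\|v\|$. With $P_p$ the orthogonal projection onto $T_pM$, the *sideways gradient* is
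$$\tau(\theta)=P_{\pi(\theta)}\,g(\theta).$$
Since $g(p+v)=H(p)v+O(\|v\|^2)$, we always have $\tau=O(\rho^2)$.

**Definition 2.1.** The loss has a **stairwell** at $p_0\in M$ if $\tau=0$ near $p_0$. That is, $g(p+v)\in N_p$ for all $p\in M$ near $p_0$ and all short $v\in N_p$.

### 2.1 Examples of stairwells

**Example 2.2** (Linear regression). For $E=\frac12\|X\theta-y\|^2$, every gradient lies in the row space of $X$, which equals $N_p$.

**Example 2.3** (Squared corridors). For any submanifold $M$, the local loss $E=\frac12\rho^2$ has $g(p+v)=v$, so it is a stairwell. Off $M$, the function $\rho$ defines a corridor. Thus a smooth stairwell can have a floor of any shape.

**Example 2.4** (Singular values). Let $E(W)=\frac14\|WW^\top-I\|_F^2$ on $k\times d$ matrices with $k<d$. The floor is the Stiefel manifold, and $N_p=\{Ap: A=A^\top\}$. At $W=Ap$ we have $g=(A^3-A)p\in N_p$.

**Example 2.5** (Clifford measurements). Let $C_i$ be symmetric matrices with $C_iC_j+C_jC_i=2\delta_{ij}I$, and let
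$$4E(\theta)=(\|\theta\|^2-1)^2+\sum_i\langle C_i\theta,\theta\rangle^2 .$$
At a zero $p$ of $E$, the vectors $p$ and $C_ip$ form an orthonormal basis of $N_p$. For $\theta=(a+C)p$ with $C=\sum c_iC_i$, we find $\langle C_i\theta,\theta\rangle=2ac_i$. Hence $g=(\|\theta\|^2-1)\theta+2aC\theta\in N_p$. The underlying foliations are those of Ferus, Karcher and Münzner [9], most of which are not given by group orbits.

**Example 2.6** (A counterexample). For $E(a,z)=z^2/2+az^3$, the Hessian is constant along the floor $\{z=0\}$. But $\tau=(z^3,0)$, so there is no stairwell.

### 2.2 Characterizing stairwells by parallel transport

For $v\in N_p$, let $S_v$ be the shape operator of $M$. It is a symmetric operator on $T_pM$ that depends linearly on $v$. A normal field $v(s)$ along a curve $p(s)$ in $M$ is *parallel* if $v'(s)$ is tangent to $M$, in which case $v'=-S_vp'$. Parallel transport along a piecewise smooth curve is a linear isometry between normal spaces.

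**Proposition 2.7.** *The loss has a stairwell at $p_0$ if and only if $E(p(s)+v(s))$ is constant for every curve $p(s)$ in $M$ near $p_0$ and every short parallel normal field $v(s)$. In that case the eigenvalues of $H$ are constant on $M$ near $p_0$.*

*Proof.* We have
$$\frac{d}{ds}E(p+v)=\langle g(p+v),(I-S_v)p'\rangle. \tag{1}$$
For short $v$, the operator $I-S_v$ is invertible on $T_pM$, which gives the equivalence. Taking the terms quadratic in $v$ shows that parallel transport preserves the Hessian. ∎

**Lemma 2.8.** *If an analytic loss has a stairwell at one point of $M$, then $g(p+v)\in N_p$ for all $p\in M$ and all $v\in N_p$.*

*Proof.* Near each $p$, the floor is the zero set of the analytic submersion $(I-P_p)g$ with values in $N_p$, so $M$ is analytic. The map $(p,v)\mapsto P_p\,g(p+v)$ is analytic on the connected normal bundle and vanishes on an open set. ∎

## 3 Stairwells are exactly where the learning rate does not matter

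We write $\Phi_h(\theta)$ for the limit of GD with learning rate $h>0$ started at $\theta$, and $\Phi_0(\theta)$ for the limit of the GF. Fix $p_0\in M$ and put $\lambda=\|H(p_0)\|$. We need two lemmas. The first collects standard facts about limit maps (compare [7, 13]).

**Lemma 3.1.** *Let $0<\bar h<2/\lambda$. There are $\mu>0$ and arbitrarily small connected open neighborhoods $U$ of $p_0$, invariant under $\varphi_t$ for $t\ge0$ and under $G_h$ for $0<h\le\bar h$, on which*
$$\rho\circ G_h\le(1-\mu h)\rho,\qquad \rho\circ\varphi_t\le e^{-\mu t}\rho, \tag{2}$$
$$\pi\circ G_h-\pi=-h\tau+O(h\rho\|\tau\|),\qquad D\pi\,g=\tau+O(\rho\|\tau\|). \tag{3}$$
*The limits $\Phi_h:U\to M$ exist for $0\le h\le\bar h$, and they are analytic if $E$ is.*

*Proof.* Use coordinates $\theta=p(a)+\sum_iz_i\nu_i(a)$, where $p(0)=p_0$ and $\nu_i$ is an orthonormal normal frame. Then $\rho=\|z\|$. Let $A(a)$ be the matrix of $H(p(a))$ in this frame. In these coordinates,
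$$G_h(a,z)=\big(a,(I-hA(a))z\big)+O(h\|z\|^2),\qquad(\dot a,\dot z)=(0,-A(a)z)+O(\|z\|^2).$$
Choose $\mu$ with $\|I-hA(0)\|\le1-2\mu h$ for all $h\le\bar h$, and let $U=\{\|a\|+\|z\|<\varepsilon\}$. For small $\varepsilon$, a step decreases $\|z\|$ by at least $\mu h\|z\|$ and changes $a$ by $O(h\|z\|^2)$. The flow satisfies the differential form of these bounds. This proves invariance, (2) and uniform convergence. If $E$ is analytic, the same bounds hold for complex $(a,z)$, so each $\Phi_h$ is a uniform limit of holomorphic maps.

For (3), let $p=\pi(\theta)$. The point $\theta'=\theta-h(g-\tau)$ lies in $p+N_p$, so $\pi(\theta')=p$. On the segment from $\theta'$ to $G_h(\theta)=\theta'-h\tau$ we have $D\pi=P_p+O(\rho)$. This gives the first estimate, and letting $h\to0$ gives the second. ∎

The second lemma computes how the limit depends on the learning rate.

**Lemma 3.2.** *Suppose $\tau=O(\rho^k)$ on $U$, with $k\ge2$. Let $p\in M\cap U$, and use coordinates on $N_p$ in an orthonormal eigenbasis of $H(p)$, with eigenvalues $\lambda_i$. Write $\tau(p+v)=\sum_{|\alpha|=k}q_\alpha v^\alpha+O(\|v\|^{k+1})$. Then, for $0\le h\le\bar h$ and $s\to0$,*
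$$\Phi_h(p+sv)=p-s^k\sum_{|\alpha|=k}\frac{q_\alpha v^\alpha}{\omega_\alpha(h)}+o(s^k),\qquad \omega_\alpha(h)=\frac{1-\prod_i(1-h\lambda_i)^{\alpha_i}}{h},$$
*where $\omega_\alpha(0)=\sum_i\alpha_i\lambda_i$. Moreover, $\omega_\alpha(h)<\omega_\alpha(h')$ whenever $0\le h'<h<2/\|H(p)\|$ and $h'\le1/\|H(p)\|$.*

*Proof.* Summing (3) along the iterates and using (2) gives
$$\Phi_h(\theta)-\pi(\theta)=-h\sum_{j\ge0}\tau(G_h^j\theta)+O(\rho(\theta)^{k+1}). \tag{4}$$
For fixed $j$ we have $G_h^j(p+sv)=p+s(I-hH(p))^jv+O(s^2)$. Since $\tau$ vanishes to order $k$ at $p$,
$$s^{-k}\tau\big(G_h^j(p+sv)\big)\longrightarrow\sum_\alpha q_\alpha v^\alpha\prod_i(1-h\lambda_i)^{j\alpha_i}.$$
By (2), these terms are bounded by a constant times $(1-\mu h)^{jk}$. We may therefore pass to the limit in (4) and sum the geometric series. For $h=0$, replace $h\sum_j$ by $\int_0^\infty dt$ and $(I-hH)^j$ by $e^{-tH}$.

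For the inequality, list each $\lambda_i$ with multiplicity $\alpha_i$ as $\kappa_1\ge\dots\ge\kappa_k>0$. Then
$$\omega_\alpha(h)=\sum_{j=1}^k\kappa_j\prod_{i<j}(1-h\kappa_i)=\kappa_1+(1-h\kappa_1)\,\frac{1-\prod_{j\ge2}(1-h\kappa_j)}{h}.$$
As $k\ge2$, the first expression decreases strictly to $\kappa_1$ on $[0,1/\kappa_1]$. The second is less than $\kappa_1$ on $(1/\kappa_1,2/\kappa_1)$. ∎

**Theorem 3.3.** *Let $E$ be smooth. Fix $0\le h'<h<2/\lambda$ with $h'<1/\lambda$. The following are equivalent:*

1. *$\Phi_h=\Phi_{h'}$ near $p_0$.*
2. *The loss has a stairwell at $p_0$.*
3. *The GF, and GD at each learning rate below $2/\lambda$, converge to the nearest minimizer from all initializations sufficiently close to $p_0$.*

The case $h'=0$ compares GD at any one stable learning rate with the GF.

*Proof.* If $\tau=0$, then $\pi$ is constant along both dynamics by (3). So 2 implies 3, and 3 clearly implies 1.

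Assume 1. Apply Lemma 3.1 with $\bar h=h$. Take $U$ so small that $\Phi:=\Phi_h=\Phi_{h'}$ on $U$, and that $h'\|H\|<1$ and $h\|H\|<2$ on $M\cap U$.

We first show that $\tau$ vanishes to infinite order. If $\tau=O(\rho^k)$ with $k\ge2$, Lemma 3.2 gives $q_\alpha/\omega_\alpha(h)=q_\alpha/\omega_\alpha(h')$. Hence $q_\alpha=0$ for all $\alpha$ and all $p\in M\cap U$, and $\tau=O(\rho^{k+1})$. By induction $\tau=O(\rho^k)$ for every $k$. By (4), the same holds for $\Phi-\pi$.

We now show that $\tau$ vanishes identically. Put
$$\eta(\theta)=P_{\Phi(\theta)}\big(\theta-\Phi(\theta)\big).$$
The map $p\mapsto P_p(\theta-p)$ is Lipschitz and vanishes at $p=\pi(\theta)$. Thus $\eta=0$ on $M\cap U$, and $m_k=\sup_{U\setminus M}\|\eta\|/\rho^k$ is finite for every $k$. The map $\Phi$ is invariant under both dynamics, so
$$\eta\circ G_h=\eta-hP_\Phi\,g. \tag{5}$$

If $h'>0$, the same identity holds for $h'$. Eliminating $P_\Phi g$ gives $(h-h')\eta=h\,\eta\circ G_{h'}-h'\,\eta\circ G_h$. By (2),
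$$m_k\le\frac{h+h'}{h-h'}(1-\mu h')^k\,m_k .$$

If $h'=0$, then $\frac{d}{dt}\eta(\varphi_t\theta)=-(P_\Phi g)(\varphi_t\theta)=\frac1h(\eta\circ G_h-\eta)(\varphi_t\theta)$. Integrating over $[0,\infty)$ and using (2) gives
$$m_k\le\frac{2}{h\mu k}\,m_k .$$

In either case $m_k=0$ for large $k$. So $\theta-\Phi(\theta)\in N_{\Phi(\theta)}$, which means $\Phi=\pi$. Now (5) reads $\tau=0$. ∎

For analytic losses, the alternative extends to initializations far from the floor. Let $B$ be the *basin* of $M$, the set of points whose GF converges to a point of $M$. On $B$ define
$$\Delta(\theta)=-\frac12\int_0^\infty(D\Phi_0\,Hg)(\varphi_t\theta)\,dt .$$
This is the implicit gradient regularization term of Barrett and Dherin [2], accumulated over training and carried to the endpoint. The next theorem decides when it vanishes.

**Theorem 3.4.** *Let $E$ be analytic with floor $M$. For each $\theta\in B$ we have $\Phi_h(\theta)=\Phi_0(\theta)+h\Delta(\theta)+o(h)$ as $h\to0$. Exactly one of the following holds.*

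* **(a)** *Every point of $M$ has a stairwell. For every $\theta\in B$, $\Phi_h(\theta)=\Phi_0(\theta)$ for all sufficiently small $h$.*
* **(b)** *No point of $M$ has a stairwell, and $\Delta\ne0$ almost everywhere on $B$. For every $p_0\in M$ and every pair $h,h'$ as in Theorem 3.3, $\Phi_h\ne\Phi_{h'}$ almost everywhere near $p_0$.*

*Proof.* By Lemma 3.1 and the identity $\Phi_0=\Phi_0\circ\varphi_t$, the set $B$ is open and $\Phi_0$ is analytic on it. The set $B$ is connected because trajectories join its points to $M$. Differentiating $D\Phi_0\,g=0$ along $g$ gives
$$Q:=\tfrac12D^2\Phi_0[g,g]=-\tfrac12D\Phi_0\,Hg .$$
So $\Delta=\int_0^\infty Q\circ\varphi_t\,dt$. This integral converges uniformly on the complex neighborhoods of Lemma 3.1. Since $\Delta=\int_0^TQ\circ\varphi_t\,dt+\Delta\circ\varphi_T$, the map $\Delta$ is analytic on $B$ and satisfies $D\Delta\,g=Q$.

Fix $\theta\in B$ and let $p=\Phi_0(\theta)$. Take a neighborhood $U$ of $p$ as in Lemma 3.1 with $\overline U\subset B$, and a time $T$ with $\varphi_T\theta\in U$. Euler's method converges uniformly on bounded time intervals. So for small $h$, the iterates $\theta_j$ stay in a fixed compact subset of $B$, enter $U$ by time $T$, and satisfy $\|g(\theta_j)\|\le Ce^{-\mu jh}$. Taylor's formula gives
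$$\Phi_h(\theta)-\Phi_0(\theta)=\sum_j\big(\Phi_0(\theta_{j+1})-\Phi_0(\theta_j)\big)=h\sum_jhQ(\theta_j)+O(h^2).$$
By dominated convergence $\sum_jhQ(\theta_j)\to\Delta(\theta)$, which proves the expansion.

If one point of $M$ has a stairwell, then all do, by Lemma 2.8. The space $p+N_p$ is then invariant under GD and under the flow in both time directions. It contains $\varphi_T\theta$, hence $\theta$, hence every $\theta_j$. Once the iterates enter $U$, they converge to $p$. This is (a).

Otherwise, by analyticity, there is a largest $k\ge2$ with $\tau=O(\rho^k)$ on $U$. Choose a point $p\in M\cap U$ at which some $q_\alpha\ne0$. By Lemma 3.2,
$$\Phi_0(p+v)=p+\Psi(v)+O(\|v\|^{k+1})\quad(v\in N_p),\qquad\Psi(v)=-\sum_\alpha q_\alpha v^\alpha/\omega_\alpha(0).$$
At $p+v$, the gradient is the sum of $\tau=O(\|v\|^k)$ and a vector $H(p)v+O(\|v\|^2)$ in $N_p$. Therefore
$$2Q(p+v)=D^2\Psi(v)[H(p)v,H(p)v]+O(\|v\|^{k+1}).$$
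This operation multiplies the monomial $v^\alpha$ by $(\sum_i\alpha_i\lambda_i)^2-\sum_i\alpha_i\lambda_i^2$, which is positive because $k\ge2$. So $Q\not\equiv0$, and hence $\Delta\not\equiv0$. A nonzero analytic map on a connected open set is nonzero almost everywhere. The same fact applies to $\Phi_h-\Phi_{h'}$, which is nonzero by Theorem 3.3. This is (b). ∎

For analytic losses, the corridor condition $Hg=0$ for trajectories thus has an exact counterpart for learned solutions, namely $D\Phi_0\,Hg=0$.

## 4 Classification of analytic stairwells

We now determine all analytic losses in case (a).

### 4.1 Isoparametric foliations

A submanifold has *constant principal curvatures* if the eigenvalues of $S_{v(s)}$ are constant for every parallel normal field $v(s)$ along every curve. A connected submanifold is *isoparametric* if, in addition, its normal bundle is flat. We use the following known results; see also the books [3, 17].

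**(F1)** (Terng [21].) Every isoparametric submanifold of $\mathbb R^n$ is an open part of a complete, connected, analytic one, $L$. Each normal vector of $L$ extends to a parallel normal field $\zeta$ on $L$. The sets $L_\zeta=\{x+\zeta(x):x\in L\}$ are submanifolds that partition $\mathbb R^n$, and they are the nonempty fibres of a polynomial map. They are called the *leaves* of an **isoparametric foliation**. The partition into points is allowed.

**(F2)** ([17, 21].) The leaves of maximal dimension are called *regular*. They are isoparametric and generate the same foliation. They fill an open set whose complement has codimension at least two. Their affine normal spaces, called *sections*, meet all leaves orthogonally. A line orthogonal to one leaf is orthogonal to every leaf it meets.

**(F3)** ([17, 21].) There are a point $c$ and a linear subspace $K$ such that each leaf is invariant under translation by $K$ and lies at constant distance from $c+K$. Dilations about $c$ permute the leaves.

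**(F4)** (Olmos [16]; Heintze, Olmos and Thorbergsson [11].) Let $M_0$ be a small simply connected piece of a submanifold. Parallel transport around loops at $p$ defines a compact group acting on $N_p$. The normal space $\Sigma\subset N_p$ to a principal orbit of this group meets every orbit orthogonally. Fix a short vector on a principal orbit, and let $\xi\in N_p$, $p\in M_0$, range over all its parallel transports. The points $p+\xi$ form a submanifold, the *holonomy tube*. Its normal space at $p+\xi$ is the normal space $\Sigma$ to the orbit at $\xi$. If $M_0$ has constant principal curvatures, the tube is isoparametric.

### 4.2 The classification

Example 2.3 shows that a stairwell puts no local restriction on the shape of its floor. The restriction comes from the focal points of the floor, where an analytic loss must still be smooth. The rank argument below is modeled on the use of extactic determinants for polynomial vector fields [18].

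**Lemma 4.1.** *If an analytic loss has a stairwell at $p_0\in M$, then $M$ has constant principal curvatures.*

*Proof.* Let $V=N_{p_0}$ and $e(v)=E(p_0+v)$. Let $\psi_t$ be the local flow of $-\nabla e$ on $V$. Define analytic maps $X_j(v)=\partial_t^j\psi_t(v)|_{t=0}$ on $V$, and let
$$R(v)=\operatorname{span}\{X_j(v):j\ge1\}.$$
A linear form vanishes on $R(v)$ exactly when it is constant along the analytic curve $\psi_t(v)$.

*Step 1: $v\in R(v)$ outside the zero set $Z$ of a nonzero analytic map.* For $v$ near $0$ we have $\psi_t(v)\to0$. A linear form that vanishes on $R(v)$ then vanishes at $v$, so $v\in R(v)$.

Let $r=\max_v\dim R(v)$, and choose indices such that $\Omega=X_{j_1}\wedge\dots\wedge X_{j_r}$ is not identically zero. The analytic map $v\wedge\Omega(v)$ vanishes near $0$, and hence on all of $V$. So $v\in R(v)$ outside $Z=\{\Omega=0\}$.

*Step 2: every focal vector, transported back to $V$, lies in $Z$.* Let $p(s)$ be a piecewise smooth curve in $M$ starting at $p_0$, with parallel transport $\Pi_s:V\to N_{p(s)}$. Lemma 2.8 and (1) give $E(p(s)+\Pi_sv)=e(v)$ for all $v\in V$. Since $g$ is tangent to the affine normal spaces, it follows that, for small $t$,
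$$\varphi_t\big(p(s)+\Pi_sv\big)=p(s)+\Pi_s\psi_t(v). \tag{6}$$

Suppose that $S_{\Pi v}u=u$ for some $\Pi=\Pi_{s_0}$ and some unit tangent vector $u$. Continue the curve from $p(s_0)$ with velocity $u$, and take the right derivative of (6) at $s_0$:
$$D\varphi_t\cdot(I-S_{\Pi v})u=(I-S_{\Pi\psi_t(v)})u .$$
The left side is zero. So the linear form $w\mapsto\langle S_{\Pi w}u,u\rangle$ equals $1$ along $\psi_t(v)$. It vanishes on $R(v)$ but not at $v$, and therefore $v\in Z$.

*Step 3: the eigenvalues are constant.* Let $v\notin Z$. By analyticity, the set $\{t\in\mathbb R:tv\in Z\}$ is countable. By Step 2, every nonzero eigenvalue $\kappa$ of $S_{\Pi_sv}$ satisfies $v/\kappa\in Z$. The ordered eigenvalues of $S_{\Pi_sv}$ are thus continuous functions of $s$ with countable range, so they are constant. This extends to all $v$ because $V\setminus Z$ is dense. Finally, any curve in $M$ can be preceded by a curve from $p_0$. ∎

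**Theorem 4.2.** *Let $E$ be real analytic on $\mathbb R^n$, let $M$ be a floor, and let $p_0\in M$. Fix $h,h'$ as in Theorem 3.3. The following are equivalent:*

1. *$\Phi_h=\Phi_{h'}$ near $p_0$.*
2. *The loss has a stairwell at $p_0$.*
3. *There is an isoparametric foliation of $\mathbb R^n$ such that $E$ is constant on every leaf and $M$ is an open subset of a leaf.*

*Proof.* The equivalence of 1 and 2 is Theorem 3.3.

Assume 2. If $M$ is a point, take the foliation by points. Otherwise, Lemma 4.1 and (F4) give an isoparametric holonomy tube around a neighborhood $M_0$ of $p_0$ in $M$. By (F1), the tube is open in a complete $L$, which generates an isoparametric foliation.

Let $x=p+\xi$ lie on the tube, with normal space $\Sigma\subset N_p$. We have $\xi\in\Sigma$, since the holonomy orbits lie in spheres. By Lemma 2.8 and (1), the function $w\mapsto E(p+w)$ on $N_p$ is invariant under holonomy, and its gradient is $g(p+w)$. For a dense set of $w\in\Sigma$, the orbit of $w$ has maximal dimension, so $\Sigma$ is its full normal space. At these $w$ we get $g(p+w)\in\Sigma$. By continuity, $g$ is tangent to the whole affine space $x+\Sigma=p+\Sigma$.

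Now let $\zeta$ be a parallel normal field on $L$. Formula (1), applied to $L$, shows that $x\mapsto E(x+\zeta(x))$ has zero derivative on the tube. This function is analytic on the connected manifold $L$, so it is constant. Thus $E$ is constant on every leaf.

The normal field $p+\xi\mapsto-\xi$ on the tube is parallel. Indeed, its derivative along a curve is $p'-(p+\xi)'$, and both terms are orthogonal to $\Sigma$. So $M_0$ lies in a leaf. Since leaves are fibres of a polynomial map and $M$ is connected and analytic, all of $M$ lies in that leaf. Near each $p\in M$, the leaf is contained in $\{E=E(p)\}$ and therefore in $M$. This proves 3.

Assume 3. Let $\theta=p+v$ be a point near $p_0$ on a regular leaf. The line $p+tv$ is orthogonal to the leaf at $p$, so by (F2) it lies in the section through $\theta$. That section is orthogonal to $M$ at $p$. The gradient $g(\theta)$ is tangent to the section because $E$ is constant on leaves. Hence $g(\theta)\in N_p$. Regular points are dense, so 2 follows. ∎

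The known structure theory makes condition 3 explicit. Up to a rigid motion, an isoparametric foliation is an orthogonal product of factors of five types [14, 17, 22]:

* a single leaf, giving directions that the loss ignores;
* points, giving linear coordinates as in Example 2.2;
* concentric spheres, giving the norm of a block of parameters;
* orbits of the isotropy representation of a symmetric space, giving generalized eigenvalues or singular values as in Example 2.4;
* joint level sets of the norm and a Cartan–Münzner polynomial of degree 3, 4 or 6, as in Example 2.5 (see [4] for their classification).

For instance, a smooth stairwell in the plane can have any curve as its floor. For an analytic loss, the curve must be part of a line or a circle.

### 4.3 Connection to corridors

Let $L$ be a regular leaf of codimension $r$, with orthonormal parallel normal fields $\zeta_1,\dots,\zeta_r$. Then
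$$(x,d)\mapsto x+\sum_id_i\zeta_i(x) \tag{7}$$
is an analytic local chart in which the leaves are the level sets of $d$. We have $\nabla d_i=\zeta_i(x)$, which is constant along each section. So the steepest descent curves of each $d_i$ are straight lines traversed at unit speed, and each $d_i$ defines a corridor in the sense of [5].

By Theorem 4.2, an analytic loss with a stairwell can therefore be written, near every regular point, as
$$E=\phi(d_1,\dots,d_r),\qquad r\le n-\dim M,$$
a function of *mutually orthogonal corridors*.

The closest geometric results are those of Wang [23] and Alexandrino [1] on transnormal functions and maps. They assume that inner products of gradients are constant on level sets. In Theorem 4.2 no such map is given, and $\|g\|$ need not be a function of $E$. The foliation is constructed from the endpoints of training.

## 5 Consequences for deep learning

Networks with a rescaling symmetry are covered by the local theory.

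**Remark 5.1 (ReLU and linear networks).** Suppose $E$ is smooth near a floor and invariant under $(w_{\rm in},w_{\rm out})\mapsto(e^sw_{\rm in},e^{-s}w_{\rm out})$. Along the orbit of $p_0$ we have $\operatorname{tr}H=c_0+c_1e^{-2s}+c_2e^{2s}$, where $c_1,c_2\ge0$ are the traces of the two diagonal blocks of $H(p_0)$. By Proposition 2.7, there is no stairwell at $p_0$ unless both blocks vanish.

Smooth activations such as tanh provide no rescaling symmetry, and for them we use the classification. Consider a fully connected network of depth $m\ge2$ and arbitrary widths,
$$u^0=x,\qquad u^l=\sigma(W_lu^{l-1}+b_l)\quad(1\le l<m),\qquad f(x;\theta)=W_mu^{m-1}+b_m,$$
with loss $E=\frac12\sum_i\|f(x_i;\theta)-y_i\|^2$ on a nonempty finite dataset. We assume that $\sigma$ is real analytic and of one of two kinds:

* *sigmoidal*: it has distinct finite limits $\sigma_\pm$ at $\pm\infty$ (tanh, logistic, erf);
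* *ReLU-like*: $\sigma(z)-\max(z,0)$ is bounded (softplus, GELU, SiLU).

Let $K_0$ be the space of perturbations of $(W_1,b_1)$ that annihilate every $(x_i,1)$. The loss ignores these directions, and training never moves along them. We have $K_0=0$ when the inputs affinely span the input space.

**Theorem 5.1.** *For every such network and every dataset, no floor of dimension greater than $\dim K_0$ has a stairwell. Case (b) of Theorem 3.4 therefore holds for every such floor.*

*Proof.* The loss is invariant along $K_0$, and a floor is locally a product with $K_0$. So we may restrict to $K_0^\perp$, where the rows of $(W_1,b_1)$ lie in the span of the $(x_i,1)$. Suppose that a floor $M$ of positive dimension has a stairwell there. Let $\mathcal F$ be the foliation from Theorem 4.2, with $c$ and $K$ as in (F3).

Let $\Lambda$ be the set of vectors $w$ such that $\langle w,\cdot\rangle$ is constant on an open piece of some regular leaf. By analyticity, such a $w$ is a constant, hence parallel, normal field on that whole leaf. By (F1), $\langle w,\cdot\rangle$ is then constant on every leaf, and translation by $w$ permutes the leaves. In particular, $\Lambda$ is a linear subspace.

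We show by induction on $l<m$ that $\Lambda$ contains all parameter directions of layer $l$. Assume this for the layers below $l$, and fix arbitrary values $\vartheta$ for their parameters. For $t>0$, put
$$T_t(\theta)=(\vartheta,\ c_{\ge l}+t\,\theta_{\ge l}),$$
where the subscript selects layers $l,\dots,m$. On each leaf of the translated foliation $\mathcal F-c$, this map is $\theta\mapsto c+t\theta$ followed by a fixed translation in $\Lambda$. So it sends that leaf into a leaf of $\mathcal F$. For any $\gamma$, the function
$$E_\infty=\limsup_{t\to\infty}\,t^{-2\gamma}E\circ T_t$$
is therefore constant on the leaves of $\mathcal F-c$.

Let $w_j$ be row $j$ of $(W_l,b_l)$. Let $\bar u_i=(u^{l-1}(x_i),1)$, computed with the parameters $\vartheta$. Define hyperplanes $\mathcal H_{ij}=\{\langle w_j,\bar u_i\rangle=0\}$. Two of them coincide only if they have the same $j$ and the same vector $\bar u_i$. Fix $i,j$, and choose the parameters of layer $l$ on $\mathcal H=\mathcal H_{ij}$ and on no other such hyperplane. We choose $\gamma$ and the higher layers as follows.

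* *ReLU-like case.* Take $\gamma=m-l+1$ and all weights above layer $l$ positive. For each example $i'$,
$$t^{-\gamma}f(x_{i'};T_t\theta)\to\sum_{j'}\max(\langle w_{j'},\bar u_{i'}\rangle,0)\,\beta_{j'},$$
where the $\beta_{j'}$ are the columns of $W_m\cdots W_{l+1}$ and have positive entries.

* *Sigmoidal case.* Take $\gamma=1$. Designate unit $j$ in layer $l$ and one unit in each higher hidden layer. Let $u$ denote the output of the designated unit in the preceding layer. Give each higher hidden unit the preactivation $\big(u-\frac{\sigma_++\sigma_-}2\big)/(\sigma_+-\sigma_-)$, and let each output coordinate be $u-\sigma_-$. As $t\to\infty$, the sign of $\langle w_j,\bar u_i\rangle$ propagates through the layers. So each coordinate of $t^{-1}f(x_i;T_t\theta)$ tends to $0$ on one side of $\mathcal H$ and to $\sigma_+-\sigma_-$ on the other. All limiting signs are unchanged by small perturbations of the higher layers.

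In both cases we obtain a ball in which $E_\infty$ is given by two different polynomials on the two sides of $\mathcal H$. In this ball, $E_\infty$ fails to be analytic exactly on $\mathcal H$. By (F2), this piece of $\mathcal H$ contains a point on a regular leaf of $\mathcal F-c$. In the chart (7) at that point, $E_\infty$ depends only on $d$. Its non-analytic locus is therefore a union of level sets of $d$, and an open piece of a regular leaf lies in $\mathcal H$.

Thus $\Lambda$ contains the vector that has $\bar u_i$ in the position of $w_j$ and zeros elsewhere. For $l=1$, these vectors span the layer. For $l>1$, we can prescribe the preactivations of layer $l-1$ at $x_i$ by varying $\vartheta$. Then $u^{l-1}(x_i)$ ranges over a set with nonempty interior, and the vectors again span the layer. This completes the induction.

Only the last layer can therefore vary along $M$. The loss is a convex quadratic in that layer, so $M$ contains a segment in some last-layer direction $k\ne0$. The distance to $c+K$ is constant on this segment, which forces $k\in K$. Hence $E(\theta+sk)=E(\theta)$ for all $\theta$ and $s$. The coefficient of $s^2$ shows that the matrix $k$ annihilates $(u^{m-1}(x_i),1)$ for all values of the hidden parameters. These vectors span, so $k=0$, a contradiction. ∎

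For almost all labels, nondegeneracy at zero loss is automatic. For tanh networks, the displacement also shows in the predictions. Here we use a theorem of Fefferman [8]: on a dense open set of parameters, the function computed by a tanh network determines its parameters up to permutations and sign changes of hidden units.

**Corollary 5.2.** *Fix a network as above and its training inputs. Suppose that $n-\dim K_0$ exceeds the total number of label coordinates. For almost every choice of labels, and almost every $\theta$ from which the GF converges to a point of zero loss,*
$$\lim_{h\to0}\frac{\Phi_h(\theta)-\Phi_0(\theta)}h\ne0 .$$
*If $\sigma=\tanh$, then also, for almost every test input $x$,*
$$\lim_{h\to0}\frac{f(x;\Phi_h(\theta))-f(x;\Phi_0(\theta))}h\ne0 .$$

*Proof.* Let $F(\theta)=(f(x_i;\theta))_i$. By Sard's theorem, almost every $y$ is a regular value of $F$. On $F^{-1}(y)$ we have $H=DF^\top DF$, so its countably many components are floors of dimension greater than $\dim K_0$. Theorems 5.1 and 3.4 give the first claim.

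Let $Y$ be the set of parameters at which the maps $D_\theta f(x;\theta)$, as $x$ varies, have a nonzero common kernel. Suppose $Y=\mathbb R^n$. On the dense open set where this kernel has minimal dimension, it is a smooth nonzero distribution. The network function is constant along curves tangent to it, which contradicts Fefferman's theorem. So some $n\times n$ determinant of parameter gradients is a nonzero analytic function, and $Y$ is a null set.

By Fubini's theorem in submersion charts for $F$, the set $Y\cap F^{-1}(y)$ is null in $F^{-1}(y)$ for almost every $y$. Each map $\Phi_0:B\to M$ is a submersion, since it is the identity on $M$ and $\Phi_0=\Phi_0\circ\varphi_t$. So almost every $\theta\in B$ satisfies both $\Phi_0(\theta)\notin Y$ and $\Delta(\theta)\ne0$. The second limit equals $D_\theta f(x;\Phi_0(\theta))\,\Delta(\theta)$, which is then a nonzero analytic function of $x$. ∎

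## 6 Conclusion

We showed that, near a nondegenerate minimum, the learning rate leaves the learned solution unchanged exactly in stairwells. For analytic losses, stairwells are classified by isoparametric foliations and are built from orthogonal corridors. In every other case, implicit gradient regularization changes the solution at first order from almost every initialization in the basin. Overparametrized multilayer perceptrons with the standard smooth activations fall in this second case.

Our results concern full-batch training at stable learning rates, and they do not say whether the change improves generalization. Degenerate minima, minima at infinity, and pairs of learning rates that are both at least $1/\lambda$ are not covered.

## Appendix A. Other optimizers in stairwells

Call an optimizer a *span method* if each of its iterates and query points is the initial point plus a linear combination of gradients at earlier query points. This includes GD with any schedule, momentum started at rest, explicit Runge–Kutta methods, and the Polyak or corridor learning rate of [5].

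**Proposition A.1.** *Suppose $\Phi_h=\Phi_{h'}$ near $p_0$ for one pair $h,h'$ as in Theorem 3.3. Then $p_0$ has a neighborhood with the following property. If a span method starts at $\theta$, keeps its iterates and query points in this neighborhood, and converges to a point of $M$, then its limit is $\pi(\theta)$.*

*Proof.* By Theorem 3.3, we may choose a small neighborhood on which $\tau=0$. Let $p=\pi(\theta)$. At each point of $p+N_p$ in the neighborhood, the gradient lies in $N_p$. By induction, all query points and iterates lie in $p+N_p$. Near $p_0$, this affine space meets $M$ only at $p$. ∎
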